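\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dpar}{d_{\parallel}}
\newcommand{\dper}{d_{\perp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
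\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}
\title{\bfseries\scshape Quasi-Newton methods can fail from open sets on
strongly convex semialgebraic $C^1$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Convergence theorems for variable metric methods commonly assume that the
metrics are bounded. It has been proposed that boundedness should instead be
derived from regularity of the objective, such as the Kurdyka--{\L}ojasiewicz
property. We show that this is impossible for the classical updates, and that
stationarity of the limit is lost as well. For every $p\in(1,4/3)$ we
construct a strongly convex $C^1$ function of three variables from polynomials
and powers of their positive parts. It has a locally $(p-1)$-H\"older gradient
and is semialgebraic for rational $p$. From a nonempty open set of initial
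points and matrices, BFGS, DFP and all other positive definite Broyden methods
with exact line search converge R-linearly to a point at which the gradient
has norm one. The steps satisfy the strong Wolfe conditions. For rational $p$,
the failure of BFGS persists under every line search whose tolerance decreases
at a sufficiently fast geometric rate. The dimension three is minimal, and
R-linear convergence to a nonstationary point of a strongly convex function is
impossible under exact line search if the H\"older exponent exceeds $1/3$.
\par}

\section{Introduction}
We study the problem
\begin{equation}\label{Eq:P}\tag{P}
 \min_{x\in\R^n}\ f(x),
\end{equation}
where $f$ is convex and continuously differentiable, but its curvature may be
unbounded. Typical sources of such problems are losses and penalties that
behave like $|t|^p$ with $1<p<2$. A quasi-Newton method for \eqref{Eq:P}
searches along $-B_k^{-1}\nabla f(x_k)$, where the metric $B_k$ is built from
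differences of gradients. For these objectives there is no a priori bound on
$B_k$.

Arguments based on the Kurdyka--{\L}ojasiewicz (KL) property \cite{ABS} usually
need such a bound. It is either assumed \cite{STP} or enforced by restarts
\cite{WFO}. Jia \cite{Jia} pointed to $t^p$ with $p<2$ as a reason to reject
the assumption, and proposed that boundedness should come out of the
convergence analysis, as a consequence of the regularity of $f$. In \cite{Jia}
the metric is a continuous function of the current iterate. The corresponding
question for specific quasi-Newton updates, whose metrics depend on the whole
history, is left for future work.

For smoother convex functions the classical theory needs no bound on the
metrics. Powell proved that DFP with exact line search converges on strongly
convex $C^2$ functions \cite{Powell71}. By a theorem of Dixon \cite{Dixon},
this covers the Broyden class. Powell later treated BFGS with a Wolfe line
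search on convex $C^2$ functions with bounded level sets \cite{Powell76}. In
experiments BFGS also succeeds on far less regular functions \cite{LO13}. Guo
and Lewis \cite[Corollary~3.6]{GL} showed that on a strongly convex
semialgebraic function it can fail only if the iterates meet or approach the
set where the function is not smooth. They report numerical evidence that
failure has probability zero for realistic line searches, and they leave open
how far Powell's smoothness assumption can be weakened.

The counterexamples in the literature give up convexity, differentiability, or
the exact line search. Nonconvex examples are due to Dai \cite{Dai02,Dai13},
Mascarenhas \cite{Masc} and Diao \cite{Diao}. Lewis and Overton \cite{LO08}
exhibit a failure with exact line search on a polyhedral function, and Xie
\cite{Xie} studies convergence and failure with weak Wolfe steps on nonsmooth
convex functions. Liu, Wang, Wen, Zhang and Yuan \cite{LWWZY} show that DFP
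with suitably chosen inexact steps can fail on strongly convex $C^2$ functions.

This leaves a natural test case for the proposal in \cite{Jia}. Suppose that
$f$ is strongly convex, continuously differentiable and semialgebraic, and that
the line search is exact. Does BFGS find the minimizer, at least from almost
every initialization? We prove that it need not.

\section{Contributions}
\textbf{Failure from an \emph{open} set.}
Theorem~\ref{Thm:main} gives a strongly convex $C^1$ function on $\R^3$ and an
open set of pairs $(x_0,B_0)$ from which every positive definite Broyden method
converges R-linearly to a nonstationary point. Near that point the function is
an explicit polynomial plus three penalties of the form
$(\text{polynomial})_+^p$, for any given $p\in(1,4/3)$. Each line search has a
unique solution, so no step is chosen by an adversary. A random initialization
with positive density fails with positive probability.
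Section~\ref{Sec:ext} extends the result to $B_0=I$, to higher dimensions and
to inexact line searches. We know of no earlier example that combines a
differentiable convex semialgebraic objective with failure from an open set.

\textbf{The KL property does not control the metric.}
Our function has the KL property with exponent $1/2$ at every point, and its
first-order Taylor polynomial is a local model function in the sense of
\cite{Jia}. The iterates satisfy a sufficient decrease condition and have
finite length. Nevertheless $\|B_k\|$ grows exponentially and the limit is not
stationary. This does not conflict with the theorems of \cite{Jia}, which
require a continuous matrix generator and a Lipschitz-type bound on the model
error. It shows that the KL property cannot replace these requirements for the
classical updates.

\textbf{Sharp dimension and exponent.}
With exact line search there is no counterexample in the plane
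(Proposition~\ref{Prop:plane}). In any dimension, a strongly convex function
whose gradient has a H\"older exponent above $1/3$ does not admit R-linear
convergence to a nonstationary point (Proposition~\ref{Prop:third}). Hence
$p=4/3$ is the threshold for the behaviour in Theorem~\ref{Thm:main}.

\textbf{A self-renewing trap.}
A very large eigenvalue of the metric confines the iterates to a plane. The
minimizer of $f$ on this plane lies next to the boundary of one of the
penalized regions. A very short step near that boundary creates a still larger
eigenvalue, and so a new confining plane, before the old eigenvalue is removed.
After three steps the configuration reappears, rotated by $60^\circ$ and
contracted by about $2-\sqrt3$. Reducing a quasi-Newton run to one period by a
symmetry is an idea of \cite{Dai02,Masc}. Here the symmetry is only asymptotic,
and we control the whole return map rather than a single orbit.

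\section{Preliminaries}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and
norm, $B\succ0$ for a symmetric positive definite matrix, and
$t_+:=\max\{t,0\}$. For positive quantities, $a\asymp b$ means that $a=O(b)$
and $b=O(a)$. A function is \emph{semialgebraic} if its graph is a finite union
of sets described by finitely many polynomial equations and inequalities. We
use two standard facts \cite{BCR}. Sets obtained from semialgebraic sets by
first-order formulas are semialgebraic. A positive semialgebraic function on an
interval $(0,t_0)$ exceeds some power $t^M$ for all small $t$.

If $f$ is differentiable and strongly convex with modulus $\mu$, then
$\|\nabla f\|^2\geq2\mu(f-\min f)$. In particular, $f$ has the KL property with
exponent $1/2$ at every point. If $\nabla f$ is locally $\nu$-H\"older, then
the error of the first-order Taylor polynomial at $\bar x$ is
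$O(\|x-\bar x\|^{1+\nu})$, which makes it a local model function.

We identify $\R^3$ with $\R\times\C$ and write $x=(u,z)$. On $\C$ the inner
product is $\ip z{z'}=\re(\bar zz')$, and gradients of real functions of $z$
are complex numbers. We abbreviate $[\alpha]:=(0,\alpha)\in\R^3$. Every
positive semidefinite $3\times3$ matrix $C$ of rank two with $C_{11}>0$ has the
\emph{normal form}
\begin{equation}\label{Eq:normal}
 C=Tww^\top+[\alpha][\alpha]^\top,\qquad T>0,\quad w=(1,\sigma),\quad\alpha\ne0 .
\end{equation}
Here $Tw$ is the first column of $C$. Thus $T$, $\sigma$ and $\pm\alpha$ are
unique and depend continuously on $C$. The normal form is restored by the
identity
\begin{equation}\label{Eq:restore}
\begin{gathered}
 Tww^\top+(\theta w+a)(\theta w+a)^\top
 =(T+\theta^2)\,w'w'^\top+\frac{T}{T+\theta^2}\,aa^\top,\\
 w':=w+\frac{\theta}{T+\theta^2}\,a,
\end{gathered}
\end{equation}
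which is verified by expanding both sides.

The following constants are fixed throughout:
\[
 r:=2-\sqrt3,\quad\omega:=e^{i\pi/3},\quad\zeta:=r\omega,\quad d:=\zeta-1,
 \quad\dpar:=\tfrac12\bar\omega d,\quad\dper:=\tfrac{\sqrt3}2i\bar\omega d .
\]
They satisfy
\begin{equation}\label{Eq:const}
\begin{gathered}
 r^2-4r+1=0,\qquad\re d=-\tfrac{\sqrt3}2,\qquad\im d=\tfrac{\sqrt3}2r,
 \qquad|d|^2=3r,\\
 d=\dpar+\dper,\qquad\ip\dpar\dper=0,\qquad|\dpar|^2=\tfrac14|d|^2,
 \qquad|\dper|^2=\tfrac34|d|^2,\\
 \dper-3\dpar=\sqrt3\,id,\qquad1-1/\zeta=d/\zeta=\tfrac2r\dpar .
\end{gathered}
\end{equation}

\section{Algorithm and Convergence Analysis}
\subsection{Algorithm}
We write $g_k:=\nabla f(x_k)$, $s_k:=x_{k+1}-x_k$, $y_k:=g_{k+1}-g_k$ and
$\Delta_k:=\ip{y_k}{s_k}$.

\begin{algorithm}[Broyden class with exact line search]\label{Alg}
Choose $x_0\in\R^n$ and $B_0\succ0$. For $k=0,1,\dots$, as long as $g_k\ne0$:
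\begin{enumerate}[1.]
\item Let $x_{k+1}$ minimize $f$ on the ray
$\{x_k-\theta B_k^{-1}g_k\mid\theta\geq0\}$.
\item With $v_k:=y_k/\Delta_k-B_ks_k/\ip{s_k}{B_ks_k}$, set
\[
 B_{k+1}:=B_k-\frac{B_ks_ks_k^\top B_k}{\ip{s_k}{B_ks_k}}
 +\frac{y_ky_k^\top}{\Delta_k}+\vartheta_kv_kv_k^\top,
\]
where $\vartheta_k$ is any real number for which $B_{k+1}\succ0$.
\end{enumerate}
\end{algorithm}
The choice $\vartheta_k=0$ gives BFGS, and $\vartheta_k=\ip{s_k}{B_ks_k}$ gives
DFP. We work with the \emph{reduced matrix}
\[
 C_k:=B_k-\frac{g_kg_k^\top}{\ip{g_k}{B_k^{-1}g_k}}
 =B_k-\frac{B_ks_ks_k^\top B_k}{\ip{s_k}{B_ks_k}} .
\]
It is positive semidefinite and its kernel is spanned by $s_k$. By convexity,
$x_{k+1}$ minimizes $f$ on the whole line $x_k+\ker C_k$, so that
$g_{k+1}\in\range C_k$. The next lemma is a form of Dixon's theorem
\cite{Dixon}.

\begin{lemma}\label{Lem:update}
Let $C_k=LL^\top$ with $L\in\R^{n\times(n-1)}$, and let $g_{k+1}=L\mu\ne0$.
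Then, whatever the value of $\vartheta_k$,
\begin{equation}\label{Eq:update}
 C_{k+1}=L\Big(I-\frac{\mu\mu^\top}{\|\mu\|^2}\Big)L^\top
 +\frac{y_ky_k^\top}{\Delta_k}.
\end{equation}
In particular, if $n=3$, $C_k=b_1b_1^\top+b_2b_2^\top$ and
$g_{k+1}=\mu_1b_1+\mu_2b_2$, then
\begin{equation}\label{Eq:update3}
 C_{k+1}=bb^\top+\frac{y_ky_k^\top}{\Delta_k},\qquad
 b:=\frac{\mu_2b_1-\mu_1b_2}{\sqrt{\mu_1^2+\mu_2^2}} .
\end{equation}
\end{lemma}
\begin{proof}
We have $\Delta_k=-\ip{g_k}{s_k}$, and $B_ks_k$ is parallel to $g_k$. Hence
$v_k=g_{k+1}/\Delta_k$. If $C'$ denotes the right-hand side of
\eqref{Eq:update}, it follows that $B_{k+1}=C'+\theta g_{k+1}g_{k+1}^\top$ for
some $\theta\in\R$. Since $C'$ has rank at most $n-1$, there is a nonzero
$v\in\ker C'$, and $v=\theta\ip{g_{k+1}}{v}B_{k+1}^{-1}g_{k+1}$. Thus
$\ip{g_{k+1}}v\ne0$ and $\theta\ip{g_{k+1}}{B_{k+1}^{-1}g_{k+1}}=1$, which says
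that $C_{k+1}=C'$.
\end{proof}

We call $(x,C)$ a \emph{state} if $C$ is positive semidefinite of rank $n-1$
and $g:=\nabla f(x)\notin\range C$. By the argument just given, $C$ is then the
reduced matrix of $C+gg^\top\succ0$. The lemma shows that Algorithm~\ref{Alg}
acts on states. This action is invariant under replacing $(f,x,C)$ by
$(\theta f\circ P,\,P^{-1}x,\,\theta P^\top CP)$, where $\theta>0$ and $P$ is
an invertible matrix.

\subsection{The Objective Function}
Fix $p\in(1,4/3)$, and put $\nu:=p-1$ and $\beta:=1/\nu-1>2$. Let $N\geq3$ be
an integer with
\begin{equation}\label{Eq:N}
 (N-1)(\beta-2)>1 .
\end{equation}
Define the polynomials
\[
\begin{aligned}
 \phi(z)&:=\tfrac12|z|^2-N^{-2}|z|^{2N},& q(u,z)&:=u+\phi(z),\\
 \rho(z)&:=r\ip\omega z^2+\big(2\ip\omega z\big)^{2N}+(\im z)^4,\qquad&
 c_j(u,z)&:=u+\rho(\bar\omega^{\,j}z).
\end{aligned}
\]
Since $\rho$ is even, $c_{j+3}=c_j$. The objective is
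\begin{equation}\label{Eq:f}
 f(x):=q(x)+\tfrac12q(x)^2+\frac1p\sum_{j=0}^2\big(-c_j(x)\big)_+^p
 +\Lambda\big(\|x\|^2-R^2\big)_+^{2N+1}.
\end{equation}
The last term vanishes near the origin and only serves to make $f$ convex on
all of $\R^3$. Note that $f(u,\omega z)=f(u,z)$ and $\nabla f(0)=(1,0)$.

\begin{proposition}\label{Prop:convex}
There are $R,\Lambda>0$, depending on $p$ and $N$, such that $f$ is strongly
convex with modulus $1/2$. The function $f$ is continuously differentiable with
a locally $\nu$-H\"older gradient, and it is semialgebraic if $p$ is rational.
\end{proposition}
The proof is in the Appendix. From now on $R$ and $\Lambda$ are chosen in this
way. We can now state the main result.

\begin{theorem}\label{Thm:main}
Let $p\in(1,4/3)$, let $N$ be sufficiently large depending on $p$, and let $f$
be given by \eqref{Eq:f}. For every $\eta\in(0,1/2)$ there is a nonempty open
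set of pairs $(x_0,B_0)$ from which every run of Algorithm~\ref{Alg} is
infinite and has the following properties.
\begin{enumerate}
\item $\|x_k\|\asymp(2-\sqrt3)^{k/3}$. In particular, the iterates have finite
length and converge R-linearly to the origin, where $\|\nabla f(0)\|=1$.
\item $\|B_k\|$ grows at least exponentially in $k$.
\item Every step satisfies $f(x_{k+1})\leq f(x_k)+\eta\ip{g_k}{s_k}$, and hence
the strong Wolfe conditions with any curvature constant. Moreover,
$f(x_{k+1})\leq f(x_k)-\frac14\|s_k\|^2$.
\end{enumerate}
\end{theorem}

The terms in \eqref{Eq:f} play the following roles. To leading order, the
surfaces $c_j=0$ are three parabolic cylinders. The relation $r^2-4r+1=0$ says
that the minimizer of $u+\frac12|z|^2$ on a tangent plane of one cylinder lies
on the next cylinder. The terms of degree $2N$ push this minimizer slightly
into the penalized region and displace the search line slightly to one side of
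it. The quartic term keeps the other penalties inactive there.

\subsection{The Trapping Region}
For small $t>0$ and $j\in\mathbb Z$, we pass to \emph{$(t,j)$-coordinates} by
substituting $(t^2u,t\omega^jz)$ for $(u,z)$ and dividing $f$, $q$, $\phi$,
$\rho$ and the functions $c_l$ by $t^2$. We relabel $c_{l+j}$ as $c_l$ and keep
all other names. The data in \eqref{Eq:normal} change according to
\begin{equation}\label{Eq:scaling}
 (T,\sigma,\alpha)\mapsto(t^2T,\ \bar\omega^{\,j}\sigma/t,\ \bar\omega^{\,j}\alpha).
\end{equation}
Put
\[
 \gamma:=r^{2N-2},\qquad\eps:=(t/r)^{2N-2},\qquad\delta:=\eps^{1/\nu}/t^2 .
\]
As $t\to0$, the conditions $N\geq3$ and \eqref{Eq:N} give
\begin{equation}\label{Eq:scales}
 \eps=o(t^2),\qquad\delta=o(\eps^3).
\end{equation}
The second relation is the reason for the restriction $p<4/3$. In the new
coordinates,
\begin{equation}\label{Eq:scaled}
\begin{aligned}
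 \nabla\phi(z)&=z-\frac{2\gamma\eps}N|z|^{2N-2}z,\\
 \rho(z)&=r\ip\omega z^2+\gamma\eps\big(2\ip\omega z\big)^{2N}+t^2(\im z)^4,
\end{aligned}
\end{equation}
and on any fixed bounded set we have, for small $t$,
\begin{equation}\label{Eq:scaledf}
 f=q+\frac{t^2}2q^2+\frac{t^{2\nu}}p\sum_{l=0}^2(-c_l)_+^p .
\end{equation}
We write $c:=c_0$.

Consider a state $(x,C)$ with $x=(u,z)$ and normal form \eqref{Eq:normal}, and
suppose that $\sigma$ is small in the original coordinates. There $\nabla\phi$
is a diffeomorphism near $0$. Let $z_*$ be the preimage of $\sigma$ under this
local diffeomorphism, and define $x_*=(u_*,z_*)$ by $\ip w{x_*-x}=0$. Thus
$x_*$ is the local minimizer of $q$ on the plane $x+w^\perp$, which contains
the search line. The relations $\nabla\phi(z_*)=\sigma$ and $\ip w{x_*-x}=0$
also hold in $(t,j)$-coordinates. In those coordinates we define real numbers
$A$, $S$ and $\kappa$ by
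\begin{equation}\label{Eq:ASk}
 c(x_*)=-\eps A|d|^2,\qquad
 \ip\alpha{z-z_*}=\eps S\ip\alpha\dper,\qquad
 T=\kappa\gamma^\beta\eps/\delta,
\end{equation}
provided that $\ip\alpha\dper\ne0$. The second equation says that the
projection of the search line to the $z$-plane passes through
$z_*+\eps S\dper$. For $(A,S)\in[17,18]\times[4,5]$, let
\[
 \bar\lambda:=4A-3S\in[53,60],\qquad
 \chi(A,S):=\frac{\bar\lambda-S}{\bar\lambda^{1/\nu}-S^{1/\nu}} .
\]
Fix constants with $0<\kappa_-<\min\chi$ and $\max\chi<\kappa_+$. They depend
only on $p$.

\begin{definition}\label{Def:trap}
A state is \emph{trapped at scale $t$} if $|\sigma|=t$ in the original
coordinates and, in $(t,j)$-coordinates for some $j$,
\[
\begin{gathered}
 |\sigma-1|\leq\eps,\qquad|z-1/\zeta|\leq t,\qquad\tfrac12\leq|\alpha|\leq2,\\
 17\leq A\leq18,\qquad4\leq S\leq5,\qquad\kappa_-\leq\kappa\leq\kappa_+ .
\end{gathered}
\]
It is \emph{strictly trapped} if all these inequalities are strict.
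\end{definition}

From now on, the symbols $o$, $O$ and $\asymp$ refer to $t\to0$ with $p$ and
$N$ fixed. They are uniform over the states trapped at scale $t$.

\begin{lemma}\label{Lem:open}
For small $t$, the states trapped at scale $t$ form a compact set, and some of
them are strictly trapped. For an open interval of small scales, the pairs
$(x_0,B_0)$ whose state is strictly trapped at a scale in this interval form a
nonempty open set.
\end{lemma}
\begin{proof}
Choose $\sigma$ with $|\sigma|=1$, and $z,|\alpha|,A,S,\kappa$, subject to
Definition~\ref{Def:trap}. Then $\sigma$ determines $z_*$, the number $A$
determines $u_*$, and $\ip w{x-x_*}=0$ determines $u$. The number $\kappa$
determines $T$. Finally, $\pm\alpha$ is determined by its length and by
orthogonality to $z-z_*-\eps S\dper=-d/\zeta+o(1)$. In particular
$\ip\alpha\dper\ne0$. By \eqref{Eq:scaledf}, $\nabla f(x)=(1,1/\zeta)+o(1)$.
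Its inner product with the vector $(-\re(d/\zeta),d/\zeta)+o(1)$ that spans
$\ker C$ is $-|d/\zeta|^2+o(1)\ne0$, so $(x,C)$ is a state. This parametrizes
the trapped states continuously by a compact set, and all inequalities can be
made strict. The last claim follows because $t$ and all quantities in
Definition~\ref{Def:trap} depend continuously on $(x_0,B_0)$.
\end{proof}

\subsection{Analysis of Three Consecutive Steps}
Let $(x_0,C_0)$ be trapped at scale $t$, with data $T,w,\alpha,A,S,\kappa$. We
work in the corresponding $(t,j)$-coordinates and write $x_k=(u_k,z_k)$. By
\eqref{Eq:scales} and \eqref{Eq:ASk},
\begin{equation}\label{Eq:stiff}
 T\eps^2\to\infty .
\end{equation}

We first expand $f$ at points $x=x_*+O(\eps)$. Write $z=z_*+\eps\xi$, where
$\xi$ is bounded, and note that $z_*=1+O(\eps)$. At such points
\[
 c=O(\eps),\qquad c_1-c=\tfrac9{16}t^2+O(\eps),\qquad c_2-c=\tfrac34r+o(1).
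\]
Hence $c_1,c_2>0$ by \eqref{Eq:scales}, and only the penalty of $c$ can be
active. Since $t^{2\nu}\delta^\nu=\eps$, we obtain
\begin{equation}\label{Eq:gradexact}
 \nabla f=(1+t^2q)\nabla q-\eps\lambda\nabla c,\qquad
 \lambda=\lambda(x):=\big(-c(x)/\delta\big)_+^\nu .
\end{equation}
By \eqref{Eq:scaled},
\begin{equation}\label{Eq:gradqc}
 \nabla q=w+\eps[\xi+O(\eps)],\qquad\nabla c=w+[d+O(\eps)] .
\end{equation}
Therefore, wherever $\lambda$ is bounded,
\begin{equation}\label{Eq:grad}
 \nabla f=(1+o(1))\,w+\eps\,[\xi-\lambda d+o(1)] .
\end{equation}
The factor in front of $w$ is a scalar. The formula remains valid if $w$ is
replaced by a vector $w+[o(\eps)]$. Since $f$ is strongly convex, each line
search is solved by exhibiting a zero of the directional derivative.

\begin{lemma}[The long step]\label{Lem:step1}
We have $x_1=x_*+O(\eps)$, and at this point
\begin{equation}\label{Eq:xi1}
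 \xi=\bar\lambda\dpar+S\dper+o(1)
\end{equation}
and $\lambda(x_1)=\bar\lambda+o(1)$. The normal form of $C_1$ satisfies
\[
 T_1=(1+o(1))T,\qquad w_1=w+[o(\eps)],\qquad\alpha_1=\dpar/|\dpar|+o(1).
\]
Moreover, $f(x_0)-f(x_1)=(\frac12+o(1))\Delta_0$.
\end{lemma}
\begin{proof}
The search line lies in $x_*+w^\perp$. It has a direction $v\perp w$ whose
$z$-component is $v_z=\dpar+o(1)$, and it is given by $\xi=S\dper+\theta v_z$
with $\theta\in\R$. For bounded $\theta$, we get from \eqref{Eq:ASk},
\eqref{Eq:gradqc} and \eqref{Eq:const} that
\[
 c=\eps\big(\ip d\xi-A|d|^2+o(1)\big)
  =\tfrac14\eps|d|^2\big(\theta-\bar\lambda+o(1)\big),
\]
and $c$ is strictly increasing in $\theta$. Since $\delta=o(\eps)$, the line
contains a segment on which $\theta=\bar\lambda+o(1)$ and $\lambda$ runs
through $[0,100]$. On this segment \eqref{Eq:grad} gives
\[
 \ip{\nabla f}v=\eps\big((\bar\lambda-\lambda)|\dpar|^2+o(1)\big).
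\]
This expression vanishes at a point with $\lambda=\bar\lambda+o(1)$, which is
$x_1$.

By \eqref{Eq:grad}, $g_1=(1+o(1))w+\eps[(S-\bar\lambda)\dper+o(1)]$. Apply
\eqref{Eq:update3} with $b_1=\sqrt T\,w$ and $b_2=[\alpha]$. Then
$\mu_1=(1+o(1))/\sqrt T$ and $|\mu_2|\asymp\eps$, so $\mu_1/\mu_2=o(1)$ by
\eqref{Eq:stiff}. It follows that
\begin{equation}\label{Eq:shield}
\begin{gathered}
 bb^\top=(1+o(1))\,T\tilde w\tilde w^\top,\\
 \tilde w:=w-\frac{\mu_1}{\mu_2\sqrt T}[\alpha]
 =w+\Big[O\Big(\frac1{T\eps}\Big)\Big]=w+[o(\eps)] .
\end{gathered}
\end{equation}
By \eqref{Eq:scaledf}, $f$ tends to $u+\frac12|z|^2$ in $C^1$ on bounded sets.
Since $z_1=1+o(1)$ and $s_0=(-\re(d/\zeta),d/\zeta)+o(1)$, we have
\[
\begin{gathered}
 y_0=[d/\zeta]+o(1),\qquad\Delta_0=|d/\zeta|^2+o(1),\\
 f(x_0)-f(x_1)=\tfrac12|d/\zeta|^2+o(1).
\end{gathered}
\]
Thus $y_0/\sqrt{\Delta_0}=o(1)\,\tilde w+[\dpar/|\dpar|+o(1)]$, and
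\eqref{Eq:restore} yields the normal form.
\end{proof}

\begin{lemma}[The short step]\label{Lem:step2}
We have $x_2=x_1+O(\delta)$ and $\lambda(x_2)=S+o(1)$. Furthermore,
$C_2=T_2w_2w_2^\top+K\hat w\hat w^\top$, where
\[
\begin{aligned}
 T_2&=(1+o(1))T,& w_2&=w+[o(\eps)],\\
 K&=\big(\chi(A,S)+o(1)\big)\eps/\delta,\qquad&
 \hat w&=\nabla c(x_2)+[O(\delta/\eps)] .
\end{aligned}
\]
Moreover, $f(x_1)-f(x_2)\geq(\frac12-o(1))\Delta_1$.
\end{lemma}
\begin{proof}
The kernel of $C_1$ is spanned by a vector $v\perp w_1$ with $z$-component
$\dper+o(1)$. By \eqref{Eq:gradqc}, $\ip{\nabla c}v=|\dper|^2+o(1)$. Hence
$\lambda$ runs through $[0,100]$ on a segment of the search line that contains
$x_1$ and has length $O(\delta)$. On this segment \eqref{Eq:xi1} remains valid,
so
\begin{equation}\label{Eq:slope2}
 \ip{\nabla f}v=\eps\big((S-\lambda)|\dper|^2+o(1)\big).
\end{equation}
This locates $x_2$. Between $x_1$ and $x_2$, the function $-c/\delta$ is affine
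up to $o(1)$. Therefore $\lambda-S$ is within $o(1)$ of a concave function that
falls from $\bar\lambda-S$ to $0$. The mean of such a function is at least half
of its initial value. Integrating \eqref{Eq:slope2} proves the last claim.

The maps $(1+t^2q)\nabla q$ and $\nabla c$ are Lipschitz near $x_*$, uniformly
in $t$. So \eqref{Eq:gradexact} gives
\[
 y_1=\eps\big(\lambda(x_1)-\lambda(x_2)\big)\nabla c(x_2)+O(\delta).
\]
We also have
\[
 \ip{\nabla c(x_2)}{s_1}=c(x_2)-c(x_1)+O(\delta^2)
 =\delta\big(\bar\lambda^{1/\nu}-S^{1/\nu}+o(1)\big).
\]
Consequently
$\Delta_1=(1+o(1))\,\eps\delta(\bar\lambda-S)(\bar\lambda^{1/\nu}-S^{1/\nu})$,
and $y_1y_1^\top/\Delta_1=K\hat w\hat w^\top$ with $K$ and $\hat w$ as stated.
Finally, $g_2=(1+o(1))w_1+\eps[(\bar\lambda-S)\dpar+o(1)]$. Hence the
computation \eqref{Eq:shield} applies to the normal form of $C_1$, and it gives
$bb^\top=T_2w_2w_2^\top$.
\end{proof}

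At this stage the old and the new large term are both present. The third step
removes the old one. Its remaining influence is measured by
\begin{equation}\label{Eq:m}
 m:=\frac{\gamma^\beta A\kappa}{\chi(A,S)}=\frac{AT_2}K+o(1).
\end{equation}

\begin{lemma}[The tangential step]\label{Lem:step3}
Put $\theta_0:=\sqrt3(A-S)$ and $\tau:=z_3-z_2$. Then $x_3=x_*+O(\eps)$,
$c(x_3)>0$ and $\tau=\eps(\theta_0\,id+o(1))$. The normal form of $C_3$
satisfies $T_3=(1+o(1))K$, $|\alpha_3|=1+o(1)$ and
\begin{equation}\label{Eq:w3}
 w_3=(1,\sigma_3)=\nabla c(x_2)+\eps[md+o(1)],\qquad\ip{w_3}{s_2}=o(\eps^2).
\end{equation}
The number $\alpha_3$ is a real multiple of a number
\begin{equation}\label{Eq:alpha3}
 \hat\alpha=\tau-\frac{2\gamma\eps}N\big(\tau+(2N-2)\re\tau\big)
 -\eps^2Smd+o(\eps^2).
\end{equation}
Moreover, $f(x_2)-f(x_3)=(\frac12+o(1))\Delta_2$.
\end{lemma}
\begin{proof}
Since $\hat w-w_2=[d+O(\eps)]$, the kernel of $C_2$ is spanned by a vector
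$v\perp w_2,\hat w$ with $z$-component $id+O(\eps)$. Consider the points
$x_2+\eps\theta v$ with bounded $\theta$. We have $c(x_2)=O(\delta)$,
$\ip{\nabla c(x_2)}v=O(\delta/\eps)$ and $\ip\omega{id}^2=\frac34$. Taylor's
formula therefore gives
\[
 c(x_2+\eps\theta v)=O(\delta)+\eps^2\theta^2\big(\tfrac34r+o(1)\big).
\]
Thus $\lambda$ is bounded at these points, and $c>0$ if $\theta\geq1$. By
\eqref{Eq:xi1} and \eqref{Eq:const}, they have
$\xi=Ad+(\theta-\theta_0)id+o(1)$. Since $\ip d{id}=0$, \eqref{Eq:grad} yields
\[
 \ip{\nabla f}v=\eps\big((\theta-\theta_0)|d|^2+o(1)\big).
\]
This locates $x_3$ at $\theta=\theta_0+o(1)$, and integration proves the last
claim.

The gradient $g_3=(1+o(1))w_2+\eps[Ad+o(1)]$ lies in the span of $w_2$ and
$\hat w$. Hence $g_3=(1+o(1))w_2+\eps(A+o(1))\hat w$. Apply \eqref{Eq:update3}
with $b_1=\sqrt{T_2}\,w_2$ and $b_2=\sqrt K\,\hat w$. This time
$\mu_2/\mu_1=\eps(A+o(1))\sqrt{T_2/K}=o(1)$, so
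\[
 b=-(1+o(1))\sqrt K\,\big(\hat w-\eps(m+o(1))w_2\big).
\]
We normalize the first coordinate and use $\delta/\eps=o(\eps^2)$ to get
\[
 bb^\top=(1+o(1))K\tilde w\tilde w^\top,\qquad
 \tilde w=\nabla c(x_2)+\eps[md+o(1)],\qquad\ip{\tilde w}{s_2}=0 .
\]
Since $\lambda(x_3)=0$, formula \eqref{Eq:gradexact} gives
\[
\begin{aligned}
 y_2={}&\big(1+t^2q(x_2)\big)\,[\nabla\phi(z_3)-\nabla\phi(z_2)]\\
 &+t^2\big(q(x_3)-q(x_2)\big)\nabla q(x_3)+\eps\lambda(x_2)\nabla c(x_2).
\end{aligned}
\]
The second term is $o(\eps^2)$, because $\ip{\nabla q}v=O(\eps)$ along the
step. The third term equals $\eps\lambda(x_2)\tilde w-\eps^2[Smd+o(1)]$. For
the first term, \eqref{Eq:scaled} and $z_2,z_3=1+O(\eps)$ give
\[
 \nabla\phi(z_3)-\nabla\phi(z_2)
 =\tau-\frac{2\gamma\eps}N\big(\tau+(2N-2)\re\tau\big)+O(\eps^3).
\]
Hence $y_2=\theta_1\tilde w+(1+t^2q(x_2))[\hat\alpha]$, with a scalar
$\theta_1=O(\eps)$ and with $\hat\alpha$ as in \eqref{Eq:alpha3}. It follows
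that $\Delta_2=(1+o(1))|\tau|^2\asymp\eps^2$. Now \eqref{Eq:restore} applies
with $\theta=O(1)$. It gives the claims on $T_3$ and $\alpha_3$, together with
$w_3=\tilde w+[O(1/K)]=\tilde w+[o(\eps^2)]$. This implies \eqref{Eq:w3}.
\end{proof}

\subsection{Sequential Convergence Analysis}
We now express the state $(x_3,C_3)$ in the coordinates of the next scale.

\begin{proposition}\label{Prop:return}
Let $N$ be sufficiently large depending on $p$, and let $t$ be sufficiently
small depending on $p$ and $N$. If $(x_0,C_0)$ is trapped at scale $t$, then
$(x_3,C_3)$ is strictly trapped at a scale $t'=t(r+O(\eps))$.
\end{proposition}
\begin{proof}
We continue to compute in $(t,j)$-coordinates. Let $x_\circ=(u_\circ,z_\circ)$
be the point that plays the role of $x_*$ for the state $(x_3,C_3)$, and put
$\ell:=2\ip\omega{z_2}=1+O(\eps)$. By \eqref{Eq:w3}, \eqref{Eq:scaled} and
$\nabla\phi(z_\circ)=\sigma_3$,
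\begin{equation}\label{Eq:sigma3}
\begin{gathered}
 \sigma_3=\ell\zeta+\eps\psi+o(\eps),\qquad\psi:=4N\gamma\omega+md,\\
 z_\circ=\sigma_3+\frac{2\gamma^2\eps}N\zeta+o(\eps).
\end{gathered}
\end{equation}
The new scale is $t'=t|\sigma_3|=t(r+O(\eps))$, and so
$\eps'=(1+o(1))\gamma\eps$. Primes refer to $(t',j+1)$-coordinates. These are
obtained from the present ones by dividing $z$ and $\sigma$ by
$\omega|\sigma_3|$, and dividing $u$ and the function values by $|\sigma_3|^2$.

\emph{The point and the normal form.} By \eqref{Eq:sigma3} and
Lemma~\ref{Lem:step3},
\begin{equation}\label{Eq:new1}
\begin{gathered}
 |\sigma'-1|=\eps m\,|\im(d/\zeta)|+o(\eps)
 =\eps'\Big(\frac{\sqrt3}{2r}\,\frac m\gamma+o(1)\Big),\\
 z'=1/\zeta+O(\eps),\qquad|\alpha'|=1+o(1).
\end{gathered}
\end{equation}
Since $\eps/\delta=t^2\eps^{-\beta}$, the value of $T_3$ in the original
coordinates is $(\chi(A,S)+o(1))\eps^{-\beta}$. By \eqref{Eq:ASk} it also
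equals $\kappa'\gamma^\beta(\eps')^{-\beta}$. Therefore
\begin{equation}\label{Eq:new2}
 \kappa'=\chi(A,S)+o(1).
\end{equation}

\emph{The number $A'$.} The role of $c$ passes to $c_1$. From
$\ip{w_3}{x_\circ-x_3}=0$, \eqref{Eq:w3} and $c(x_2)=O(\delta)$, we obtain
\[
 c_1(x_\circ)=-\rho(z_2)-\ip{\sigma_3}{z_\circ-z_2}+\rho(\bar\omega z_\circ)+o(\eps).
\]
Both quartic terms are $O(\eps^4)$. If we keep only the quadratic part of
$\rho$ and replace $\sigma_3$ and $z_\circ$ by $\ell\zeta$, the first three
terms on the right add up to
\[
 -\frac{r\ell^2}4-r^2\ell^2+\frac{r\ell^2}2+\frac{r^3\ell^2}4
 =\frac{r\ell^2}4(1-4r+r^2)=0 .
\]
The terms of degree $2N$ in $\rho$ contribute $-\gamma\eps(1-r^{2N})+o(\eps)$.
The quadratic part of $z\mapsto\rho(\bar\omega z)$ has the gradient $\zeta^2$
at $\zeta$. Hence the corrections in \eqref{Eq:sigma3} contribute, up to
$o(\eps)$,
\[
 -\eps\ip\psi d+\eps\Big\langle\zeta^2-\zeta,\ \psi+\frac{2\gamma^2}N\zeta\Big\rangle
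 =\eps\ip\psi{d^2}+\frac{2\gamma^2r^2\eps}N\re d .
\]
Here $\ip\omega{d^2}=\frac12(r^2-4r+1)=0$ and $\ip d{d^2}=|d|^2\re d$. Since
$c_1(x_\circ)=-|\sigma_3|^2\eps'A'|d|^2$, we conclude from \eqref{Eq:const}
that
\begin{equation}\label{Eq:new3}
 A'=\frac{1-r^{2N}}{3r^3}+\frac{\gamma}{\sqrt3\,rN}
 +\frac{\sqrt3}{2r^2}\,\frac m\gamma+o(1).
\end{equation}

\emph{The number $S'$.} Since $\omega\dper=\frac{\sqrt3}2id$, the definition
\eqref{Eq:ASk} reads
\begin{equation}\label{Eq:Sdef}
 \ip{\hat\alpha}{z_3-z_\circ}=\eps'S'\ip{\hat\alpha}{|\sigma_3|\omega\dper}
 =\gamma\eps^2S'\Big(\frac{\sqrt3}2r\theta_0|d|^2+o(1)\Big).
\end{equation}
No penalty is active at $x_3$, so $\ip{\nabla q(x_3)}{s_2}=0$. Together with
\eqref{Eq:w3}, this gives
$\ip{\nabla\phi(z_3)-\nabla\phi(z_\circ)}\tau=o(\eps^2)$. We insert
\eqref{Eq:scaled} and use $z_3=1+O(\eps)$, $z_\circ=\zeta+O(\eps)$ and
$\ip d\tau=o(\eps)$. The result is
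\[
 \ip\tau{z_3-z_\circ}=\frac{2\gamma\eps}N\ip{1-\gamma\zeta}\tau+o(\eps^2)
 =\frac{2\gamma\eps}N(1-\gamma)\re\tau+o(\eps^2).
\]
By \eqref{Eq:alpha3} and $z_3-z_\circ=-d+O(\eps)$,
\[
 \ip{\hat\alpha-\tau}{z_3-z_\circ}
 =-\frac{2\gamma\eps}N\sqrt3\,(N-1)\re\tau+\eps^2Sm|d|^2+o(\eps^2).
\]
We add these two equations, substitute
$\re\tau=-\frac{\sqrt3}2r\theta_0\eps+o(\eps)$, and compare with
\eqref{Eq:Sdef}. This yields
\begin{equation}\label{Eq:new4}
 S'=\frac{2\big(\sqrt3(N-1)-1+\gamma\big)}{3rN}
 +\frac{2S}{3r(A-S)}\,\frac m\gamma+o(1).
\end{equation}

\emph{The choice of $N$.} By \eqref{Eq:m},
$0<m/\gamma\leq18\gamma^{\beta-1}\kappa_+/\kappa_-$. This bound tends to zero
as $N\to\infty$, because $\kappa_\pm$ do not depend on $N$. Hence the explicit
terms in \eqref{Eq:new3} and \eqref{Eq:new4} tend, uniformly in
$(A,S,\kappa)$, to
\[
 \frac1{3r^3}=17.32\ldots\in(17,18)\qquad\text{and}\qquad
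 \frac2{\sqrt3\,r}=4.30\ldots\in(4,5).
\]
Fix $N$ so large that they lie in compact subsets of these intervals and that
$\sqrt3\,m/(2r\gamma)\leq\frac12$. Then, for all sufficiently small $t$,
formulas \eqref{Eq:new1}, \eqref{Eq:new2}, \eqref{Eq:new3} and \eqref{Eq:new4}
give every inequality of Definition~\ref{Def:trap} in strict form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Choose $\bar t$ so small that for all $t<\bar t$ the preceding results apply,
$t'<t/3$, and each of the three steps decreases $f$ by at least
$\eta\Delta_k$. By Lemma~\ref{Lem:open}, the pairs $(x_0,B_0)$ that are
strictly trapped at a scale below $\bar t$ form a nonempty open set. Start from
such a pair. By Proposition~\ref{Prop:return}, $(x_{3l},C_{3l})$ is trapped at
a scale $t_l$ for every $l$, and $t_{l+1}=t_l(r+O(t_l^{2N-2}))$. The errors are
summable, so $t_l\asymp r^l$.

Let $k\in\{3l,3l+1,3l+2\}$. In the original coordinates,
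Lemmas~\ref{Lem:step1} and~\ref{Lem:step2} give $\|x_k\|\asymp t_l$ and
\[
 \|B_k\|\geq(C_k)_{11}\asymp t_l^{-(2N-2)\beta}.
\]
This proves (a) and (b). The first inequality in (c) holds because
$\Delta_k=-\ip{g_k}{s_k}$. The second follows from strong convexity and
$\ip{g_{k+1}}{s_k}=0$.
\end{proof}

\section{Extensions and Sharpness}\label{Sec:ext}
\subsection{The Identity Matrix and Higher Dimensions}
Let $(\bar x,\bar B)$ belong to the open set of Theorem~\ref{Thm:main}. The
function $f\circ\bar B^{-1/2}$ has the same regularity as $f$ and is strongly
convex. By linear invariance, Algorithm~\ref{Alg} with $B_0=I$ fails on it from
an open set of starting points.

For $n>3$, the strongly convex function $f(x)+\frac12\|x'\|^2$ with
$x'\in\R^{n-3}$ reproduces the run if $x_0'=0$ and $B_0$ is block diagonal. The
convex and coercive $C^1$ function $f(x)+(\|x'\|^2-1)_+^2$ gives failure from a
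full neighborhood of such initial data. Indeed, a nearby matrix is made block
diagonal by a substitution $x'\mapsto x'-Gx$ with a small matrix $G$. The run
then stays in an affine subspace on which $x'-Gx$ is constant, and the added
term vanishes near all iterates.

\subsection{Inexact Line Searches}
\begin{corollary}\label{Cor:inexact}
Let $p\in(1,4/3)$ be rational and let $f$ be as in Theorem~\ref{Thm:main}.
There are $\theta\in(0,1/2)$ and a nonempty open set of pairs $(x_0,B_0)$ with
the following property. Every BFGS run that starts in this set, and whose
positive step lengths satisfy
\[
 |\ip{g_{k+1}}{s_k}|\leq\theta^{k+1}|\ip{g_k}{s_k}|\qquad\text{for all }k,
\]
converges R-linearly to the nonstationary point $0$.
\end{corollary}
\begin{proof}
For any step length, the BFGS update is $B_{k+1}=C_k+y_ky_k^\top/\Delta_k$. By
strong convexity, the step is determined by the state and by the ratio
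\[
 e_k:=\ip{g_{k+1}}{s_k}/\ip{g_k}{s_k}\in[-\tfrac12,\tfrac12].
\]
The next state is a continuous semialgebraic function of these data wherever
$g_{k+1}\ne0$.

Let $e(t)$ be the supremum of the numbers $e\leq\frac12$ with the following
property: from every state trapped at scale $t$, any three steps with
$|e_k|\leq e$ have iterates of norm less than $5t$ and end in a state that is
strictly trapped at a scale in $(t/4,t/3)$. These conditions are open, and for
small $t$ they hold for exact steps by Proposition~\ref{Prop:return}. The
compactness in Lemma~\ref{Lem:open} gives $e(t)>0$. The function $e$ is
semialgebraic, so there are $M$ and $\bar t$ with $e(t)>t^M$ for $t<\bar t$.

Take the initial data that are strictly trapped at a scale in
$(\bar t/2,\bar t)$. Choose $\theta$ such that
$\theta^{3l+1}\leq(4^{-l}\bar t/2)^M$ for all $l\geq0$. By induction,
$(x_{3l},C_{3l})$ is trapped at a scale between $4^{-l}\bar t/2$ and
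$3^{-l}\bar t$, and the claim follows.
\end{proof}

\subsection{The Dimension and the Exponent}
Powell \cite{Powell00} proved a convergence theorem for $C^2$ functions of two
variables, without convexity. For convex functions, one derivative is enough.

\begin{proposition}\label{Prop:plane}
Let $f:\R^2\to\R$ be convex and $C^1$ with bounded level sets. Then every
infinite run of Algorithm~\ref{Alg} satisfies $f(x_k)\to\min f$.
\end{proposition}
\begin{proof}
Let $(\bar x,\hat x)$ be an accumulation point of $(x_k,x_{k+1})$. Then
$f(\bar x)=f(\hat x)$ and $\ip{\nabla f(\hat x)}{\bar x-\hat x}=0$. So the
tangent plane at $\hat x$ also supports $f$ at $\bar x$, which implies
$\nabla f(\bar x)=\nabla f(\hat x)$. Hence $y_k\to0$.

If the claim fails, then $\inf_k\|g_k\|>0$. Lemma~\ref{Lem:update} gives
$C_{k+1}=y_ky_k^\top/\Delta_k$, so $g_{k+2}=\theta_ky_k$ with
$|\theta_k|\to\infty$. Therefore
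\[
 \det(g_{k+1},g_{k+2})=\theta_k\det(g_k,g_{k+1}).
\]
These determinants are nonzero, since $\ip{g_{k+1}}{s_k}=0\ne\ip{g_k}{s_k}$.
They are therefore unbounded, although the gradients are bounded.
\end{proof}

The last result combines two trace estimates in the manner of \cite{Powell71}.

\begin{proposition}\label{Prop:third}
Let $f:\R^n\to\R$ be strongly convex with a locally $\nu$-H\"older gradient,
where $1/3<\nu\leq1$. If an infinite run of Algorithm~\ref{Alg} does not
converge to the minimizer, then there is an $M>0$ with
\[
 \|s_k\|\geq M^{-1}(k+1)^{-2/(3\nu-1)}\qquad\text{for all }k .
\]
In particular, no run converges R-linearly to a nonstationary point.
\end{proposition}
\begin{proof}
The iterates are bounded and $\inf_k\|g_k\|>0$. We write $M$ for constants that
do not depend on $k$, and put $\beta:=1/\nu-1\in[0,2)$. By
Lemma~\ref{Lem:update},
\[
 \tr C_k\leq\Sigma_k:=1+\tr C_0+\sum_{j<k}\|y_j\|^2/\Delta_j ,
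\]
and we may assume that the DFP update is used. Its inverse form gives
$B_{k+1}^{-1}\preceq B_k^{-1}+s_ks_k^\top/\Delta_k$. By strong convexity,
$\|B_k^{-1}\|\leq M(k+1)$.

The vector $v:=s_k/\Delta_k+g_k/\|g_k\|^2$ is orthogonal to $g_k$, and
$C_ks_k=0$. Hence
\[
 \frac{\|v\|^2}{M(k+1)}\leq\ip v{B_kv}=\ip v{C_kv}
 =\frac{\ip{g_k}{C_kg_k}}{\|g_k\|^4}\leq M\Sigma_k .
\]
Since $\Delta_k\leq\|y_k\|\|s_k\|$, it follows that
\begin{equation}\label{Eq:ylower}
 \|y_k\|^{-2}\leq\|s_k/\Delta_k\|^2\leq M(k+1)\Sigma_k .
\end{equation}
By Lemma~\ref{Lem:coco} in the Appendix,
$\|y_j\|^2/\Delta_j\leq M\|y_j\|^{-\beta}$. As $\Sigma_k$ is nondecreasing, we
obtain $\Sigma_k\leq\Sigma_0+Mk(k\Sigma_k)^{\beta/2}$. Because $\beta<2$, this
implies $\Sigma_k\leq M(k+1)^{(2+\beta)/(2-\beta)}$. Now \eqref{Eq:ylower}
gives $\|y_k\|^{-1}\leq M(k+1)^{2/(2-\beta)}$. The claim follows from
$\|y_k\|\leq M\|s_k\|^\nu$ and $\nu(2-\beta)=3\nu-1$.
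\end{proof}

\section{Conclusion}
Strong convexity, continuous differentiability and semialgebraicity do not
suffice for the convergence of the classical quasi-Newton methods to a
minimizer, even with exact line search and random initialization. Unbounded
curvature can renew a large eigenvalue of the metric faster than the update
removes it. A convergence theory without bounded metrics, as proposed in
\cite{Jia}, must therefore restrict the singularities of the objective beyond
the KL property, or use further properties of the update or the line search.

We have not shown failure for line searches with a fixed tolerance, such as the
one in \cite{LO13}. Our example is stable under perturbation of the initial
data, but it depends on the relation $r^2-4r+1=0$, and we make no claim about
generic objectives. Proposition~\ref{Prop:third} does not cover $\nu=1/3$ and
does not exclude slower kinds of failure above that value. Finally, the
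singular surfaces in \eqref{Eq:f} are curved. We do not know whether the same
failure can occur for $\|Ax-b\|_p^p$, where they are flat.

\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{Prop:convex}]
The function $t\mapsto t_+^p/p$ has the $\nu$-H\"older derivative $t_+^\nu$,
and it is semialgebraic for rational $p$. So only strong convexity needs a
proof. Let $f_0$ denote \eqref{Eq:f} without its last term. Outside the proper
algebraic set $Z:=\{c_0c_1c_2=0\}$, the function $f_0$ is smooth and
$\nabla^2f_0\succeq(1-E)I$, where
\[
 E:=\big\|\nabla^2\big(q+\tfrac12q^2\big)-I\big\|
 +\sum_{j=0}^2|c_j|^\nu\|\nabla^2c_j\| .
\]
The function $E$ is continuous, $E(0)=0$, and $E(x)=O(\|x\|^{4N})$ as
$\|x\|\to\infty$. Choose $R$ such that $E(x)\leq\frac12$ for $\|x\|\leq2R$. The
last term of \eqref{Eq:f} is $C^2$, with Hessian at least
$\Lambda(\|x\|^2-R^2)_+^{2N}I$. For $\|x\|\geq2R$ this is at least
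$\Lambda(\frac34\|x\|^2)^{2N}I$, which dominates $E(x)I$ if $\Lambda$ is large.
Thus $\nabla^2f\succeq\frac12I$ outside $Z$.

A line that is not contained in $Z$ meets it in finitely many points. The $C^1$
function $f-\frac14\|\cdot\|^2$ is therefore convex on every such line, and by
continuity on all lines.
\end{proof}

The following inequality is standard; we include its local version for
completeness.

\begin{lemma}\label{Lem:coco}
Let $f:\R^n\to\R$ be convex with a locally $\nu$-H\"older gradient, and let $X$
be bounded. Then there is an $M>0$ such that, for all $x,x'\in X$,
\[
 \|\nabla f(x')-\nabla f(x)\|^{1+1/\nu}\leq M\ip{\nabla f(x')-\nabla f(x)}{x'-x}.
\]
\end{lemma}
\begin{proof}
Let $D$ be the diameter of $X$, and let $L$ be a H\"older constant of
$\nabla f$ on a ball that contains all points within distance $D$ of $X$.
Suppose that $y:=\nabla f(x')-\nabla f(x)\ne0$, and put
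$\theta:=(\|y\|/L)^{1/\nu}\leq D$. The convex function
$h:=f-\ip{\nabla f(x)}\cdot$ is minimal at $x$, and $\nabla h(x')=y$. Hence
\[
 h(x)\leq h\Big(x'-\theta\frac y{\|y\|}\Big)
 \leq h(x')-\theta\|y\|+\frac{L\theta^{1+\nu}}{1+\nu}
 =h(x')-\frac\nu{1+\nu}\,\theta\|y\| .
\]
It remains to use $h(x')-h(x)\leq\ip y{x'-x}$.
\end{proof}

\end{document}
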